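\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Distributed Learning with Mobile Adversarial Agents Under an Exact Network Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-Bayesian learning over a directed network in which up to $f$ agents are Byzantine. Known learning rules assume that the faulty agents are fixed, and they rely on network conditions that are sufficient but not necessary.

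We let the adversary choose a new set of $f$ agents in every round and overwrite their messages and memory. Only the program and the running likelihoods kept by the sensors are out of its reach. We show that learning is possible if and only if every set of agents that cannot distinguish some two states has at least $2f+1$ in-neighbors outside the set. This condition is already necessary for fixed faults. Our algorithm is self-stabilizing, and its cost per round is polynomial when $f$ is bounded or when these sets have at least $(2+\delta)f$ in-neighbors for a fixed $\delta>0$. We also find the optimal error exponent, on unknown and dynamic networks, and the exact condition for tolerating a slowly moving adversary when the sensors keep no record.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed learning, each of $n$ agents observes a stream of noisy signals about an unknown state, which is one of $m$ candidates. An agent's own signals may not determine the state, so it has to use messages from its neighbors. Following Jadbabaie et al.\ \cite{Jad12}, many non-Bayesian rules have been designed for this task.

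Su and Vaidya \cite{SV19} gave rules that tolerate $f$ Byzantine agents on networks that support iterative consensus. Vyavahare, Su and Vaidya \cite{VSV19} removed the need for consensus. Their main theorem gives almost sure learning if every source component of every \emph{reduced graph} can identify the state. A reduced graph is obtained by deleting the faulty agents and up to $mf$ further incoming links at each agent. They asked whether this condition is necessary, and they suggested an extension to dynamic networks. Mitra, Richards and Sundaram \cite{MRS21} gave a simple rule that works when the network is strongly $(2f+1)$-robust with respect to the informative agents, and Wu et al.\ \cite{Wu20} considered time-varying topologies. Mallick and Chebolu \cite{MC26} found the optimal error exponent for two states on a known undirected network with signatures, allowing unrestricted messages and computation. In these works the faulty set does not change.

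We strengthen the theorem of \cite{VSV19} in two ways. First, we replace its network condition by a strictly weaker cut condition, which is necessary for every algorithm. Second, we allow the adversary to be \emph{mobile} \cite{OY91,Garay94}. It selects new victims in every round and leaves them with arbitrary memory, and the victims are never told. On every network covered by \cite{VSV19}, the cost of our algorithm per round is polynomial in $n$, $m$ and $f$, whereas the rule analyzed there enumerates all sets of $(m+1)f+1$ values. Unlike that rule, ours use either the topology or the identities of the agents. We show that some such knowledge is unavoidable. The rule of \cite{MRS21} also tolerates $f$ fixed faults in every neighborhood, a model that we do not treat.

For fixed faults, the cut condition comes from Dolev's classical argument with disjoint paths \cite{Dolev82}. The difficulty lies in mobility, because a moving adversary can spoil many long paths by visiting them in turn. It is known that mobility does not raise the connectivity needed between a sender and a receiver that are never corrupted \cite{SRP07,Patra09}; see \cite{FP23} for mobile link faults. Such a receiver can collect copies of a message over many rounds. Here the adversary can erase every agent once in every $\lceil n/f\rceil$ rounds. Faults that corrupt memory have been studied for agreement on undirected networks \cite{Sasaki13,Dowden17}, under conditions on the connectivity of the whole network. Our main technical contribution is a small system of routes through space and time, whose bits all arrive in the same round and are decoded by recursive majority. To our knowledge, no scheme of polynomial cost was known this close to the connectivity threshold when the receiver can be corrupted.

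\subsection{Preview}
Section~\ref{sec:formulation} describes the model and Section~\ref{sec:faulty} gives the algorithm. Section~\ref{sec:trees} states the network condition and proves the key result on routes (Lemma~\ref{lm:tree}). The main theorem (Theorem~\ref{thm:main}) follows in Section~\ref{sec:analysis}. Section~\ref{sec:dynamic} treats dynamic networks and the optimal exponent, and Section~\ref{sec:norecord} treats sensors that keep no record. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}
\label{sec:formulation}

The network and the signals are as in \cite{VSV19}. The agents form a directed graph $G=(\calV,\calE)$ with $|\calV|=n\ge2$. Let $\calI_i$ consist of $i$ and its in-neighbors. For $A\subseteq\calV$, put
\[
\partial A=\Big(\bigcup_{i\in A}\calI_i\Big)\setminus A .
\]
The true state $\theta^*$ lies in a set $\Theta$ of size $m\ge2$. In round $t\ge1$ the sensor of agent $i$ draws a signal $s_t^i$ from a distribution $\ell_i(\cdot|\theta^*)$ on a finite set. All $\ell_i(\cdot|\theta)$ have full support, and the signals are independent across agents and rounds. For $\theta\ne\theta'$, the set of \emph{informative} agents is
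\[
S(\theta,\theta')=\{j\in\calV:\ell_j(\cdot|\theta)\ne\ell_j(\cdot|\theta')\}.
\]
The sensor keeps the \emph{record}
\[
\Lambda_t^i(\theta)=\sum_{r=1}^t\log\ell_i(s_r^i|\theta),\qquad\theta\in\Theta,
\]
which is the logarithm of the cumulative likelihood used in \cite{SV19,VSV19}. All logarithms are natural.

In round $t$, agent $i$ receives the messages sent to it in round $t-1$ by the members of $\calI_i$, and it knows the sender of each. It then reads its sensor, outputs a probability vector $\mu_t^i$ on $\Theta$, and sends new messages. Its memory is the message that it sends to itself. A missing or malformed message is replaced by a default value.

Fix $0\le f<n$. A \emph{mobile adversary} chooses in each round $t$ a set $\calF_t$ of at most $f$ faulty agents. It dictates all their messages in that round, including their memory, and may send different messages on different links. It also chooses all messages of round $0$, so the initial memory is arbitrary. It knows the whole system and may even know future signals. It cannot change the program of an agent or the record of a sensor. Models in which a released agent sends corrupted messages for one more round are covered by counting that agent in $\calF_t$.

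The adversary is \emph{static} if $\calF_t$ does not depend on $t$ and the non-faulty agents are initialized correctly. This is the model of \cite{VSV19}. In it the protection of the record is no extra assumption, since a non-faulty agent can keep the record itself.

An algorithm \emph{learns} against a class of adversaries if, for every $\theta^*$ and every adversary in the class,
\[
\min_{i\notin\calF_t}\mu_t^i(\theta^*)\to1\quad\text{almost surely.}
\]

\section{Non-Bayesian learning with mobile faulty agents}
\label{sec:faulty}

As in the second rule of \cite{SV19}, we compare the states in pairs. Each pair $(\theta,\theta')$ is taken in one fixed order. Fix a pair, write $S=S(\theta,\theta')$, and let $i\notin S$.

A \emph{route} of $i$ of length $h\ge0$ is a sequence $p=(u_0,\dots,u_h)$ with $u_0=i$, with $u_k\in\calI_{u_{k-1}}$ for $1\le k\le h$, and with $u_0,\dots,u_{h-1}\notin S$. It \emph{ends} at $u_h$, and it is \emph{complete} if $u_h\in S$. A route is read backwards in time. A bit that reaches $i$ in round $t$ is sent by $u_k$ in round $t-k$, and $u_k=u_{k-1}$ means that the bit waits in memory.

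A \emph{route tree} of $i$ is a rooted tree whose leaves carry lists of routes of $i$. Suppose that each complete route $p$ is given a value $y(p)\in\{-1,+1\}$, and put $y(p)=0$ for incomplete routes. The value of a leaf is the sign of the sum of $y$ over its list. The value of an inner node is the sign of the sum of the values of its children. A zero sum is given the value $-1$.

Algorithm~\ref{alg:main} uses one route tree for each pair of states and each agent that is not informative for that pair. The trees are part of the program. Each complete route $p$ and position $k\ge1$ on it has its own one-bit slot $(p,k)$ in the message from $u_k$ to $u_{k-1}$. The algorithm does not use the round number.

\begin{algorithm}
\caption{Learning with mobile faulty agents: round $t$ at agent $i$}
\label{alg:main}
\For{each pair $(\theta,\theta')$}{
 \eIf{$i\in S(\theta,\theta')$}
 {$b_t^i\gets+1$ if $\Lambda_t^i(\theta)>\Lambda_t^i(\theta')$, else $-1$\;}
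 {$b_t^i\gets$ value of the root of the tree of $i$, where $y(p)$ is the bit received in slot $(p,1)$\;}
 $\theta$ wins the pair if $b_t^i=+1$, else $\theta'$ wins\;
 \For{each complete route $p=(u_0,\dots,u_h)$ in any tree of this pair, and each $k\ge1$ with $u_k=i$}
 {in slot $(p,k)$, send $b_t^i$ if $k=h$, and otherwise the bit received in slot $(p,k+1)$\;}
}
$\mu_t^i\gets$ point mass on the state that wins all its pairs, or uniform if there is none\;
\end{algorithm}

\subsection{Construction and properties of the route trees}
\label{sec:trees}

Let $\kappa$ be the minimum of $|\partial A|$ over all pairs $\theta\ne\theta'$ and all nonempty sets $A\subseteq\calV\setminus S(\theta,\theta')$. If there is no such set, then $\kappa=\infty$ and no trees are needed.

\begin{assumption}
\label{as:cut}
$\kappa\ge2f+1$.
\end{assumption}

Under this assumption we define the \emph{slack}
\[
\eps=1-\frac{2f}{\kappa}\in\Big[\frac1{2f+1},\,1\Big].
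\]

\textbf{Remark:} The condition of \cite{VSV19}, imposed for every faulty set and every possible true state, implies $\kappa\ge(m+1)f+1$, and hence $\eps>1/3$. Indeed, suppose that a nonempty set $A$ avoids $S(\theta,\theta')$ and that $|\partial A|\le(m+1)f$. Declare $\min\{f,|\partial A|\}$ agents of $\partial A$ faulty, and delete the links from the rest of $\partial A$ into $A$. This gives a reduced graph in which no link enters $A$. So $A$ contains a source component, and that component cannot distinguish $\theta$ from $\theta'$. The condition of \cite{MRS21} also implies Assumption~\ref{as:cut}, since it requires a \emph{single} agent of each such set $A$ to have $2f+1$ in-neighbors outside $A$.

Neither implication can be reversed. Take a clique of $k$ uninformative agents, and give each of them one incoming link from a separate agent that distinguishes all states. Then $\kappa=k$, so Assumption~\ref{as:cut} holds for all $f<k/2$. Both earlier conditions fail already for $f=1$, because each member of the clique has only one in-neighbor outside it.

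\medskip
For the rest of this subsection, suppose that Assumption~\ref{as:cut} holds, and fix $S=S(\theta,\theta')$ and $i\notin S$. Then $\kappa<n$ and $\eps\ge1/n$.

\begin{lemma}
\label{lm:fan}
Every $v\notin S$ has $\kappa$ complete routes, each without repeated agents, no two of which share an agent other than $v$.
\end{lemma}
\begin{proof}
Suppose that $X\subseteq\calV\setminus\{v\}$ meets every directed path from $S$ to $v$. Let $A$ be the set of agents that can reach $v$ in $G-X$. Then $v\in A$, $A\cap S=\emptyset$ and $\partial A\subseteq X$, so $|X|\ge\kappa$. By Menger's theorem there are $\kappa$ paths from $S$ to $v$ that are disjoint apart from $v$. Reverse each path and stop it at its first agent in $S$.
\end{proof}

We fix such routes for each $v\notin S$ and call them the paths of the \emph{fan} of $v$. We use fans to grow lists of routes that occupy different agents in each round.

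\begin{definition}
\label{def:family}
A \emph{family of age $k$} is a list of $1+\kappa k$ routes of $i$, each of length at most $k$, such that every incomplete route has length exactly $k$ and the routes of length $k$ end at distinct agents.

Let $p$ be an incomplete route of the family, ending at $v$. The \emph{extension with pivot $p$} makes the following changes simultaneously.
\begin{enumerate}
\item The route $p$ is replaced by $\kappa+1$ routes. One is obtained by appending $v$, and it becomes the new pivot. The others are obtained by appending the successor of $v$ on each path of the fan of $v$.
\item If another incomplete route ends on a path of the fan of $v$, the next agent of that path is appended to it.
\item Every remaining incomplete route repeats its last agent. Complete routes are unchanged.
\end{enumerate}
\end{definition}

The extension of a family of age $k$ is a family of age $k+1$. It has $\kappa$ more routes. The routes of length $k+1$ end at distinct agents because the paths of the fan are disjoint, all ends on a path advance by one step, and all ends off the fan stay in place.

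We now define a random route tree. Put
\[
T_0=0,\qquad T_{j+1}=\lfloor(1+\eps/2)T_j\rfloor+1,
\]
and let $D$ be the least index with $T_D\ge n$. We have $T_j\ge(1+\eps/2)^{j-1}$ for $j\ge1$, and $\log(1+\eps/2)\ge\eps/3$. Since $T_{D-1}\le n-1$, it follows that
\begin{equation}
T_D\le2n,\qquad D\le2+3\eps^{-1}\log n.
\label{eq:depth}
\end{equation}
Let $d_0=\lceil96n^2\eps^{-2}\rceil$, and let $d_j=\lceil32\eps^{-2}\log(8/\eps)\rceil$ for $j\ge1$.

The root is at level $0$ and carries the family whose only route is $(i)$. An inner node at level $j$ carries a family $\calP$ of age $T_j$ and has $d_j$ children. For each child, draw a route $p\in\calP$ uniformly and independently.
\begin{itemize}
\item If $p$ is complete, the child is a leaf whose list contains only $p$.
\item Otherwise, apply $T_{j+1}-T_j$ consecutive extensions to $\calP$, starting with pivot $p$ and using the new pivot each time. The child carries the resulting family of age $T_{j+1}$. It is a leaf if $j+1=D$, and an inner node otherwise.
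\end{itemize}

A \emph{schedule} is a sequence $X=(X_1,\dots,X_{2n})$ of sets of at most $f$ agents. It stands for the faulty sets of the preceding rounds, most recent first. A route $(u_0,\dots,u_h)$ is \emph{hit} if $u_k\in X_k$ for some $1\le k\le h$. A family of age $k$ is \emph{good} if at most $fk$ of its routes are hit. A pivot that is hit passes the damage on to all its descendants. The next lemma shows that a majority of the pivots escape this.

\begin{lemma}
\label{lm:pivot}
Fix a schedule, and let $\calP$ be a good family of age $T_j$ with $j<D$. For all but at most $(\frac12-\frac\eps4)|\calP|$ routes $p\in\calP$, the child defined by $p$ carries either a single complete route that is not hit, or a good family.
\end{lemma}
\begin{proof}
Exclude the routes that are hit; there are at most $fT_j$ of them. Also exclude the incomplete routes that end in $X_k$ for some $T_j<k<T_{j+1}$. Incomplete routes end at distinct agents, so there are at most $f(T_{j+1}-T_j-1)$ of these. Since $f=\kappa(1-\eps)/2$, the number of excluded routes is at most
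\begin{align*}
f(T_{j+1}-1)&\le\tfrac12(1-\eps)(1+\eps/2)\,\kappa T_j\\
&\le\big(\tfrac12-\tfrac\eps4\big)|\calP|.
\end{align*}

Let $p$ be a route that is not excluded. If $p$ is complete, we are done. Otherwise the pivot is not hit at any of the ages $k=T_j,\dots,T_{j+1}-1$. Consider the extension from such an age $k$ to $k+1$. Only the pivot is replaced by more than one route, so each route that was hit yields exactly one route of the new family. Any other hit route of the new family has length $k+1$ and ends in $X_{k+1}$. There are at most $f$ of these, because their ends are distinct. Thus each extension adds at most $f$ hit routes, and the family stays good.
\end{proof}

Call a route tree \emph{reliable} if the following holds for every schedule and every $b\in\{-1,+1\}$: whenever $y(p)=b$ for all complete routes that are not hit, the root has value $b$. We prove reliability by amplification in a random formula, a method that goes back to Valiant \cite{Valiant84}.

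\begin{lemma}
\label{lm:tree}
The random route tree is reliable with probability at least $1-e^{-n^2}$. Its routes have length at most $2n$. Its total size, including all routes, is $n^{O(\eps^{-1}\log(2/\eps))}$, where the implied constant is absolute.
\end{lemma}
\begin{proof}
Fix a schedule. Call a leaf \emph{safe} if its complete routes that are not hit outnumber its routes that are hit. Call an inner node safe if more than half of its children are safe. If $y=b$ on all complete routes that are not hit, then every safe node has value $b$, whatever the values of the hit routes are.

A leaf with a single complete route that is not hit is safe. A leaf with a good family of age $T_D$ is also safe. Indeed, it has at most $n$ incomplete routes and at most $fT_D$ hit routes, and
\[
1+\kappa T_D-n-fT_D>fT_D
\]
because $\kappa\ge2f+1$ and $T_D\ge n$.

We claim that a node at level $j\ge1$ that carries a good family is unsafe with probability at most $\eps/8$, conditionally on the draws leading to it. We have just proved this for $j=D$. Suppose that it holds at level $j+1$, and consider a node at level $j\ge0$ with a good family. The subtrees of its children are conditionally independent. By Lemma~\ref{lm:pivot}, each child is unsafe with probability at most
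\[
\tfrac12-\tfrac\eps4+\tfrac\eps8=\tfrac12-\tfrac\eps8 .
\]
By Hoeffding's inequality, at least half of the children are unsafe with probability at most $\exp(-d_j\eps^2/32)$. For $j\ge1$ this is at most $\eps/8$, which proves the claim.

The family at the root is good, so the same estimate shows that the root is unsafe with probability at most $e^{-3n^2}$. There are at most $2^{2n^2}$ schedules. Hence the root is safe for all of them with probability at least $1-e^{-n^2}$.

By \eqref{eq:depth}, each node carries at most $1+2n^2$ routes, each of length at most $2n$. There are at most $d_0d_1^{D-1}$ leaves, and fewer inner nodes. The size bound follows from $d_0=O(n^4)$, $\log d_1=O(\log(2/\eps))$ and \eqref{eq:depth}.
\end{proof}

The tree depends on the pair of states only through $S$, and it can be generated in time polynomial in $n$ and its size. If one tree is drawn for each pair $(i,S)$ that occurs, all of them are reliable with probability at least $1-n2^ne^{-n^2}>0$. From now on we fix reliable trees. Algorithm~\ref{alg:main} is then deterministic, and the adversary may know the trees.

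\subsection{Analysis of Algorithm~\ref{alg:main}}
\label{sec:analysis}

Under Assumption~\ref{as:cut} every set $S(\theta,\theta')$ is nonempty, since $\partial\calV=\emptyset$. Define
\[
\rho=\max_{\theta\ne\theta'}\ \max_{j\in S(\theta,\theta')}\sum_\omega\sqrt{\ell_j(\omega|\theta)\ell_j(\omega|\theta')} .
\]
Then $0<\rho<1$. For $j\in S(\theta,\theta^*)$, Markov's inequality applied to the square root of the likelihood ratio gives
\begin{equation}
\Prob\big(\Lambda_r^j(\theta)\ge\Lambda_r^j(\theta^*)\big)\le\rho^r .
\label{eq:local}
\end{equation}

The following lemma supplies the converse. It applies even to randomized algorithms that can read their entire signal history.

\begin{lemma}
\label{lm:converse}
Let $|\partial A|\le2f$, $i\in A$ and $\theta\ne\theta'$. For every algorithm there are maps $\Psi_t$ and two static adversaries, one for $\theta^*=\theta$ and one for $\theta^*=\theta'$, such that in both cases no agent of $A$ is faulty and
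\[
\mu_t^i=\Psi_t\big((s_r^j)_{j\in A,\,r\le t},\,Z\big)\quad\text{for all }t.
\]
Here $Z$ is independent of the signals of $A$ and has the same law in both cases.
\end{lemma}
\begin{proof}
This is the usual argument with two executions \cite{Dolev82}; a version with signatures appears in \cite{MC26}. The details are in Appendix~\ref{app:converse}.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:cut} holds.
\item[(b)] Some algorithm learns against all static adversaries.
\item[(c)] Some algorithm learns against all mobile adversaries.
\end{enumerate}
Under Assumption~\ref{as:cut}, for every mobile adversary and every $t>2n$, Algorithm~\ref{alg:main} satisfies
\begin{multline}
\Prob\big(\mu_r^i(\theta^*)=1\text{ for all }r\ge t,\ i\notin\calF_r\big)\\
\ge1-\frac{nm\,\rho^{t-2n}}{1-\rho}.
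\label{eq:main}
\end{multline}
It uses $m^2n^{O(\eps^{-1}\log(2/\eps))}$ message bits and operations per round.
\end{theorem}
\begin{proof}
Clearly (c) implies (b). If (a) fails, there is a nonempty set $A$ with $|\partial A|\le2f$ whose signals have the same law under two states $\theta\ne\theta'$. By Lemma~\ref{lm:converse}, the belief sequence of a non-faulty agent $i\in A$ then has the same law under both states. It cannot converge almost surely to both point masses, so (b) fails.

Now assume (a). By \eqref{eq:local} and a union bound, the following event has probability at least the right side of \eqref{eq:main}: $\Lambda_r^j(\theta^*)>\Lambda_r^j(\theta)$ for all $r\ge t-2n$, all $\theta\ne\theta^*$ and all $j\in S(\theta,\theta^*)$. Suppose that it occurs.

Fix a round $r\ge t$, an agent $i\notin\calF_r$ and a pair that contains $\theta^*$. Let $b$ be the bit that stands for $\theta^*$ in this pair. If $i$ is informative for the pair, then $b_r^i=b$. Otherwise consider the schedule $X_k=\calF_{r-k}$, $1\le k\le2n$, and a complete route $(u_0,\dots,u_h)$ in the tree of $i$ that is not hit. Agent $u_h$ is non-faulty in round $r-h$, so it sends $b$. For $1\le k<h$, agent $u_k$ is non-faulty in round $r-k$, so it forwards this bit. Thus $i$ receives $b$ on every such route in round $r$. Its tree is reliable, so $b_r^i=b$.

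Hence $\theta^*$ wins all its pairs and $\mu_r^i(\theta^*)=1$. This proves \eqref{eq:main}, and letting $t\to\infty$ gives (c). There are at most $nm^2$ trees, so the cost bound follows from Lemma~\ref{lm:tree}.
\end{proof}

On the networks of \cite{VSV19} we have $\eps>1/3$, so the cost is $m^2n^{O(1)}$ for every $f$. The same holds whenever $\kappa\ge(2+\delta)f$ for a fixed $\delta>0$. At the threshold $\kappa=2f+1$ with $f\ge1$, the cost is $m^2n^{O(f\log(2f))}$. We have not tried to make the constants in the exponent small.

\subsection{Dynamic networks and the optimal error exponent}
\label{sec:dynamic}

If large messages are allowed, the topology need not be known or fixed. Let $\calG$ be a nonempty set of directed graphs on $\calV$. In round $t$ the adversary also picks a graph $G_t\in\calG$, which determines the sets $\calI_i$ of that round. Define the Chernoff information of a set $A$ by
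\begin{multline*}
C_A(\theta,\theta')=\\
-\min_{0\le\lambda\le1}\sum_{j\in A}\log\sum_\omega\ell_j(\omega|\theta)^\lambda\ell_j(\omega|\theta')^{1-\lambda}.
\end{multline*}
Let $E$ be the minimum of $C_A(\theta,\theta')$ over all $\theta\ne\theta'$ and all nonempty $A$ that satisfy $|\partial A|\le2f$ in some graph of $\calG$. Since $C_A(\theta,\theta')=0$ exactly when $A$ avoids $S(\theta,\theta')$, we have $E>0$ exactly when every graph of $\calG$ satisfies Assumption~\ref{as:cut}.

The next proof follows a set of agents that grows in every round. Growth of this kind also appears in Dowden's bound for mobile agreement \cite[Theorem~15]{Dowden17}.

\begin{theorem}
\label{thm:exponent}
There is an algorithm, depending only on $\calV$, $\Theta$ and $f$, such that for every $\calG$, every mobile adversary and every $t\ge n$,
\[
\Prob\big(\exists\, i\notin\calF_t:\mu_t^i(\theta^*)\ne1\big)\le nm2^ne^{-(t-n)E}.
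\]
Conversely, for every algorithm, the worst-case probability that a non-faulty agent has $\mu_t^i(\theta^*)\le1/2$ is at least $e^{-tE-o(t)}$, even with static faults on one fixed graph of $\calG$. Learning is possible if and only if $E>0$.
\end{theorem}
\begin{proof}
The \emph{view of depth $0$} of agent $i$ consists of its current set $\calI_i$ and its current record. Its view of depth $h\ge1$ consists of its view of depth $0$ and the views of depth $h-1$ that it has just received, labeled by their senders. In each round every agent sends its views of depths $0,\dots,n-2$ on all links and to itself.

A \emph{scenario} is a run of this exchange for $n$ rounds, with arbitrary graphs on $\calV$, arbitrary real vectors as records, arbitrary initial messages, and at most $f$ faulty agents per round. It \emph{favors} $\theta$ if, in each of its rounds, every nonempty $A$ with $|\partial A|\le2f$ in the graph of that round satisfies
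\begin{equation}
\sum_{j\in A}\Lambda^j(\theta)>\sum_{j\in A}\Lambda^j(\theta')\quad\text{for all }\theta'\ne\theta .
\label{eq:favor}
\end{equation}
Agent $i$ outputs the point mass on $\theta$ if some scenario favoring $\theta$ ends with $i$ non-faulty and holding its present view of depth $n-1$. If there is no such $\theta$, it outputs the uniform vector.

We check that $\theta$ is unique. Suppose that two scenarios favor different states and give $i$ the same view. Number their rounds backwards by $k=0,\dots,n-1$. Let $R_k$ be the set of agents that, in round $k$, are non-faulty in both scenarios and have the same view of depth $n-1-k$ in both. Then $i\in R_0$. The agents of $R_k$ have the same records and in-neighbors in both scenarios, so $\partial R_k$ is the same in both. For $k<n-1$, an agent of $R_k\cup\partial R_k$ that is non-faulty in round $k+1$ of both scenarios has sent its true view of depth $n-2-k$ to a member of $R_k$. It therefore belongs to $R_{k+1}$, and
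\[
|R_{k+1}|\ge|R_k|+|\partial R_k|-2f .
\]
If $|\partial R_k|>2f$ for all $k<n-1$, then $R_{n-1}=\calV$, whose boundary is empty. So there is a least $k$ with $|\partial R_k|\le2f$, and for this $k$ we have $|R_k|\ge k+1$. Now \eqref{eq:favor} holds with $A=R_k$ and the same records for two different states, which is impossible.

The actual rounds $t-n+1,\dots,t$ form a scenario. It favors $\theta^*$ unless $\sum_{j\in A}\Lambda_r^j(\theta)\ge\sum_{j\in A}\Lambda_r^j(\theta^*)$ for one of these rounds $r$, some $\theta\ne\theta^*$, and some set $A$ in the definition of $E$. By Markov's inequality for the $\lambda$-th power of the likelihood ratio, each such event has probability at most $e^{-rE}$. A union bound proves the first claim.

For the converse, take a graph, a set $A$ and a pair $\theta,\theta'$ that attain $E$, and apply Lemma~\ref{lm:converse}. The rule that accepts $\theta$ exactly when $\mu_t^i(\theta)>1/2$ is a randomized test based on $t$ signals from each agent of $A$. By Chernoff's theorem \cite{Chernoff52}, the two error probabilities of any such test sum to at least $e^{-tC_A(\theta,\theta')-o(t)}$. Either error implies $\mu_t^i(\theta^*)\le1/2$.

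Finally, if $E>0$ then the algorithm learns, by the Borel--Cantelli lemma. If $E=0$, Theorem~\ref{thm:main} rules out learning.
\end{proof}

Thus mobility does not lower the best exponent that can be guaranteed to all agents. The messages of this algorithm contain up to $n^{O(n)}$ records.

\textbf{Remark:} A rule that sees only local link labels cannot work on all networks that satisfy Assumption~\ref{as:cut}. Let $f=1$ and $\Theta=\{\theta,\theta'\}$. Take a clique of three uninformative agents, each with two further incoming links labeled $a$ and $b$. These links come from identical informative agents that have no incoming links. In the first network the $a$-links come from three different agents and the $b$-links from a single agent $z$. In the second network the roles of $a$ and $b$ are exchanged. Both have $\kappa=4$. Let $z$ be faulty and imitate three agents that observe the wrong state. Then the first network under $\theta$ and the second under $\theta'$ look the same to the clique.

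\subsection{Sensors that keep no record}
\label{sec:norecord}

We return to a fixed known graph and remove the protected record. A sensor now supplies only its current signal, so the adversary can overwrite all the evidence that an agent has collected. An adversary has \emph{speed} at most $\alpha$ if, almost surely,
\[
\limsup_{t\to\infty}\frac1t\,\big|\{2\le r\le t:\calF_r\ne\calF_{r-1}\}\big|\le\alpha .
\]

\begin{theorem}
\label{thm:norecord}
Let $f\ge1$, and suppose that the sensors keep no record.
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{as:cut} holds and that every agent has at least $2f$ in-neighbors. Put $\Delta=\lceil\log(8n^2)/\log(1/\rho)\rceil$. Then some algorithm learns against all mobile adversaries of speed at most $1/(8(n+\Delta))$. For each pair of states, it sends at most $n$ bits and one integer per link and round.
\item[(b)] If either hypothesis of (a) fails, no algorithm learns against all adversaries of speed $0$.
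\item[(c)] Let $P$ and $Q$ be the joint laws of the signals of one round under two different states. If their total variation distance is at most $\min_xP(x)$, then no algorithm learns against all mobile adversaries, whatever the graph.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:norecord}.
\end{proof}

Part (c) shows that the protected record cannot be dropped from Theorem~\ref{thm:main}, and that some limit on the speed is needed in part (a).

\section{Conclusion}
\label{sec:conclusion}

The reduced graph condition of \cite{VSV19} is not necessary for learning. The exact condition is $\kappa\ge2f+1$, and it remains exact when the adversary moves in every round and overwrites all memory outside the sensors. The optimal error exponent is also unaffected by mobility, even on unknown dynamic networks. If the sensors keep no record, a positive speed can be tolerated exactly when, in addition, every agent has at least $2f$ in-neighbors.

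Three questions remain. We do not know whether the cost can be made polynomial in both $n$ and $f$ at $\kappa=2f+1$. Our trees come from a random construction, and an explicit one of similar size would be useful. Finally, for sensors without a record, we have not determined the largest tolerable speed.

\appendices

\section{Proof of Lemma~\ref{lm:converse}}
\label{app:converse}

Split $\partial A$ into disjoint sets $F$ and $F'$, each of size at most $f$. Let $x$ denote the signals of $A$. Let $w$ and $w'$ be signal sequences for $\calV\setminus A$, drawn under $\theta$ and $\theta'$ respectively, independently of each other and of $x$. Let $Z$ consist of $w$, $w'$ and the random coins of the agents.

Run two copies of the system in lockstep with the same coins. The first uses the signals $(x,w)$ and the second uses $(x,w')$. In the first copy, the agents of $F$ send the messages that they send in the second. In the second copy, the agents of $F'$ send the messages that they send in the first. All other agents follow the algorithm. Since $F\cap F'=\emptyset$, every message of round $t$ is computed by the algorithm in one of the copies, from messages of round $t-1$. So the joint run is well defined.

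Each agent of $\partial A$ sends the same messages in both copies. By induction on $t$, each agent of $A$ receives the same messages, outputs the same belief and sends the same messages in both copies. The common belief of $i$ in round $t$ depends only on $Z$ and on $x$ up to round $t$, and this defines $\Psi_t$.

If $x$ is drawn under $\theta$, the first copy is an execution with true state $\theta$ and static faulty set $F$. Its adversary draws $w'$ and simulates the second copy. In the same way, if $x$ is drawn under $\theta'$, the second copy is an execution with true state $\theta'$ and static faulty set $F'$. \qed

\section{Proof of Theorem~\ref{thm:norecord}}
\label{app:norecord}

\emph{Part (a).} For each pair of states, with informative set $S$, the agents do the following.
\begin{itemize}
\item Each $j\in S$ stores its last $\Delta$ signals. Its vote $y_t^j\in\{-1,+1\}$ stands for the state under which they are more likely, with ties broken arbitrarily.
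\item These votes are relayed to each $i\notin S$ along $2f+1$ paths of its fan. The vote $y_t^i$ is the majority of the bits that arrive in round $t$.
\item Each agent $i$ sends out an integer counter $c_t^i$. It equals $y_t^i$ plus the median of the counters just received from $2f+1$ fixed members of $\calI_i$. The sign of $c_t^i$ decides the winner of the pair.
\end{itemize}
Beliefs are formed as in the last line of Algorithm~\ref{alg:main}. A link lies on at most one path of each fan, which gives the stated message size. The median plays the same role as in approximate agreement \cite{DLPSW86}.

Fix a pair $\theta^*,\theta$. Suppose that $+1$ stands for $\theta^*$; the other case is symmetric. Put $z_t=\min_{i\notin\calF_t}c_t^i$. For $t\ge2$, at least $f+1$ of the values in each median come from agents outside $\calF_{t-1}$. So each median is at least $z_{t-1}$, and
\begin{equation}
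z_t\ge z_{t-1}+\min_{i\notin\calF_t}y_t^i .
\label{eq:drift}
\end{equation}
Call a round $t>n+\Delta$ \emph{quiet} if both of the following hold.
\begin{enumerate}
\item[(i)] $\calF_r=\calF_t$ for $t-n-\Delta\le r\le t$.
\item[(ii)] For all $j\in S$ and $t-n<r\le t$, the true signals of $j$ in rounds $r-\Delta+1,\dots,r$ are strictly more likely under $\theta^*$ than under $\theta$.
\end{enumerate}
If $t$ is quiet, every $j\in S\setminus\calF_t$ holds its true signals and votes $+1$ in all rounds $t-n<r\le t$. For $i\notin S\cup\calF_t$, at least $f+1$ of its $2f+1$ paths avoid $\calF_t$, and they have length less than $n$. Hence $y_t^i=+1$ for all $i\notin\calF_t$.

Each change of the faulty set makes (i) fail in at most $n+\Delta$ rounds. So the rounds in which (i) fails have upper density at most $1/8$. By \eqref{eq:local}, condition (ii) fails with probability at most $n^2\rho^\Delta\le1/8$. The indicators of this failure are independent and identically distributed along each residue class of $t$ modulo $n+\Delta$. By the strong law of large numbers, the rounds in which (ii) fails almost surely have density at most $1/8$.

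The quiet rounds therefore have lower density at least $3/4$, and \eqref{eq:drift} gives $\liminf z_t/t\ge1/2$ almost surely. Thus $\theta^*$ eventually wins all its pairs at all non-faulty agents.

\emph{Part (b).} If Assumption~\ref{as:cut} fails, Lemma~\ref{lm:converse} applies as in the proof of Theorem~\ref{thm:main}. Suppose instead that $|\calI_i|\le2f$ for some $i$. Split $\calI_i$ into disjoint sets $F$ and $F'$, each of size at most $f$. Run two copies of the system with the same coins and with independent signals, drawn under $\theta$ and $\theta'\ne\theta$. In the rounds $4^k$, $k\ge1$, let $F$ be faulty in the first copy and $F'$ in the second, and let them copy their messages from the other copy as in Appendix~\ref{app:converse}. In all other rounds no agent is faulty. Each copy is an execution against an adversary of speed $0$.

In round $4^k+1$, agent $i$ is non-faulty and receives the same messages in both copies, including the one from itself. Its two fresh signals agree with a fixed positive probability, independently for different $k$. So almost surely it outputs the same belief in both copies infinitely often. These beliefs cannot converge to both point masses.

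\emph{Part (c).} Let $\theta$ and $\theta'$ be the states with laws $P$ and $Q$, and let $\tau=\sum_x(P(x)-Q(x))^+$ be the total variation distance. Transport the mass $(P-Q)^+$ to $(Q-P)^+$ along simple paths of signal profiles that change one agent's signal at each step. Let $g(x,x')$ be the total mass that uses the step from $x$ to $x'$. Then $\sum_{x'}g(x,x')\le\tau\le P(x)$, and
\[
P(x)-\sum_{x'}g(x,x')+\sum_{x'}g(x',x)=Q(x).
\]

Let the true state be $\theta$. When the profile of a round is $x$, the adversary picks $x'$ with probability $g(x,x')/P(x)$, and with the remaining probability it does nothing. If it picks $x'$, it corrupts the one agent at which $x$ and $x'$ differ, and makes it follow the algorithm with the changed signal. The profiles used by the agents are then independent with law $Q$. So the run is distributed as a fault-free execution under $\theta'$. If the algorithm learns in that execution, the beliefs of the non-faulty agents here converge to the point mass on $\theta'$, although the true state is $\theta$. \qed

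\end{document}
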